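\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of Sure Coverage for Change Points in Symmetric Positive Definite Matrices, with A Corrected Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Changes in functional brain connectivity can be modeled as jumps in the mean of a sequence of symmetric positive definite matrices. The main theorem of Lin, Kong and Sun (2019) states that a local scan recovers all such jumps with probability tending to one. We show that this is false for the estimator as printed, for two separate reasons. We then amend the estimator and prove the printed conclusion under the printed signal assumption, with the same bandwidth and threshold, in any dimension and for any number of change points. The proof consists of two uses of Markov's inequality, one Gaussian integral and a short induction. For the unamended estimator, we prove the conclusion under a stronger assumption.
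\end{abstract}
\noindent{\bf Keywords}: change point, sample splitting, scan statistic, sure coverage property.

\section{Introduction}

The way in which brain regions act together varies over time, and this variation is commonly recorded as a sequence of symmetric positive definite (SPD) covariance matrices. To find the times at which the pattern switches, \citet{LKS} take matrix logarithms, compare the averages on the two sides of each time point, and report the large local maxima of the difference. Their Theorem~1 asserts the sure coverage property: with probability tending to one, the number of reported points is correct, and each is within one bandwidth of its change point.

Their proof rests on two imported results, a tail inequality for quadratic forms and a deterministic lemma on local maximizers. Neither holds in the form used there, and the theorem itself fails for Gaussian noise in fixed dimension (Proposition~\ref{prop:false}). Hence the literal statement has no proof, and either the estimator or the hypothesis must change.

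Our main result, Theorem~\ref{thm:main}, keeps the hypothesis, the tuning parameters and the conclusion. It changes the estimator in two ways, and each change removes the need for one of the imported results. First, the squared norm of the scan statistic is replaced by a tangent plane chosen from independent data. The new statistic is conditionally linear, so the definition of subgaussianity applies to it directly. Second, change points are read off from left to right, so that values of the statistic at different times are never compared. The complete proof is in Section~\ref{sec:proof}. Proposition~\ref{prop:true} takes the other route, keeping the estimator and strengthening the hypothesis.

\subsection{Related Literature}

The scan of \citet{LKS} is a vector version of the screening and ranking algorithm of \citet{NZ}, who formulated sure coverage for scalar Gaussian data. \citet{EK} developed a general theory for such moving sums. Recently, \citet[Theorem~7.2]{Wu} analyzed Euclidean moving sums by repeatedly selecting a maximizer and deleting its neighbors. That result requires changes to be three bandwidths apart, whereas here they may be only two apart.

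The ingredients of our argument have appeared elsewhere. Stopping at the first threshold crossing and restarting is standard in sequential detection, and \citet{Cao} use this rule with a scalar two-window statistic. \citet{JW} count changes through disjoint significant intervals, a closely related idea. Our statistic is, up to scale, a split log-likelihood ratio, and its false alarm bound is the argument of \citet{WRB}. \citet{GWS} test for a change by projecting the middle of a sample on a direction estimated from its two ends. The Gaussian integral that linearizes a squared norm is the device used by \citet{HKZ}. Our contribution is to identify the failure of the printed theorem and to combine these ideas into a scan that attains its constants with a short proof.

\section{Geometric Setting}

Only two geometric facts are needed \citep{Arsigny}. Under the Log-Euclidean metric, the matrix logarithm is an isometry from the $m\times m$ SPD matrices onto the symmetric matrices with the Frobenius norm. Its differential $\log'_\mu$ at any point $\mu$ is a linear bijection. We fix an orthonormal basis and identify the symmetric matrices with $\mathbb{R}^d$, where $d=m(m+1)/2$. Throughout, $\|\cdot\|$ is the Euclidean norm and time points are integers.

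\section{Methodology}

\subsection{The Matrix-log Mean Model}

The model of \citet{LKS} for independent SPD observations $Y_1,\ldots,Y_n$ is $\log Y_i=\log\mu_i+\log'_{\mu_i}\varepsilon_i$. In coordinates we write it as
\[
X_i=\theta_i+\xi_i\in\mathbb{R}^d ,
\]
with independent centered errors $\xi_i$. By the two facts above, every sequence of this form arises from the matrix model.

The set of change points is $\cJ=\{\tau:\theta_\tau\ne\theta_{\tau+1}\}=\{\tau_1<\cdots<\tau_J\}$. With $\tau_0=0$ and $\tau_{J+1}=n$, let
\[
\delta_\tau=\theta_\tau-\theta_{\tau+1},\qquad
\delta=\min_{\tau\in\cJ}\|\delta_\tau\|,\qquad
L=\min_{1\le j\le J+1}(\tau_j-\tau_{j-1}).
\]
This definition of $L$ follows \citet{NZ}. \citet{LKS} also set $\tau_{J+1}=n$ but print the range $j\le J$, which we read as a misprint. That range would allow a jump of size comparable to the noise between the last two observations, which no method can detect consistently.

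\subsection{The Original Scan Procedure}

Fix an integer bandwidth $h\ge1$ and a threshold $\rho>0$. For $h\le x\le n-h$, the scan statistic is
\[
G(x)=\frac1h\sum_{k=1}^{h}(X_{x+1-k}-X_{x+k}).
\]
A point $x$ is a local maximizer if $\|G(x)\|\ge\|G(y)\|$ whenever $|y-x|\le h$. The \emph{original scan} reports all local maximizers with $\|G(x)\|^2\ge\rho$.

We call $x$ \emph{flat} if $|x-\tau|\ge h$ for every $\tau\in\cJ$. At a flat point, the observations in $G(x)$ have a common mean, so $EG(x)=0$.

\subsection{A Split Scan Procedure}

When $h\le L/2$, a change point has $2h$ observations of constant mean on each side, and $G$ uses only half of them. For $2h\le x\le n-2h$, we form the same contrast from the other half,
\[
H(x)=\frac1h\sum_{k=h+1}^{2h}(X_{x+1-k}-X_{x+k}),
\]
and replace $\|G(x)\|^2$ by
\[
Q(x)=\ip{G(x)}{H(x)}-\tfrac14\|H(x)\|^2 .
\]
Since $Q=\|G\|^2-\|G-H/2\|^2$, this is the tangent plane to the squared norm at $H/2$, evaluated at $G$. In particular, $Q(x)\ge\rho$ implies $\|G(x)\|^2\ge\rho$.

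Let $S=\{x:Q(x)\ge\rho\}$. The \emph{split scan} reports
\begin{equation}\label{eq:sweep}
\hat\tau_1=\min S,\qquad
\hat\tau_{j+1}=\min\{x\in S:x\ge\hat\tau_j+2h\},
\end{equation}
stopping when the set to be searched is empty. Given the $X_i$, running sums compute it in $O(nd)$ operations.

\section{Asymptotic Theory}

As in \citet{LKS}, the errors may have different laws but are subgaussian with parameter at most $\sigma>0$:
\[
E\exp\ip{a}{\xi_i}\le\exp(\sigma^2\|a\|^2/2)
\qquad\text{for all } a\in\mathbb{R}^d \text{ and all } i .
\]
All of $d,J,L,\delta,\sigma$ may depend on $n$. The signal assumption is theirs.

\begin{assumption}\label{ass}
$\delta^2L\ge16\sigma^2(d+2\sqrt d+2\log n+2\log\log n)$.
\end{assumption}

For an estimate $\widehat\cJ=\{\hat\tau_1<\cdots<\hat\tau_{\hat J}\}$, sure coverage is the event
\[
\mathcal{C}=\{\hat J=J,\ \cJ\subset\widehat\cJ\pm h\}
=\{\hat J=J,\ |\hat\tau_j-\tau_j|<h\text{ for all }j\}.
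\]
Theorem~1 of \citet{LKS} claims that $\Pr(\mathcal{C})\to1$ for the original scan under Assumption~\ref{ass}, when $\rho=\delta^2/4$ and the integer bandwidth is $h=L/2$. We prove this for the split scan, with a finite sample bound. All proofs are in the appendix.

\begin{theorem}\label{thm:main}
If $\rho=\delta^2/4$ and $h\le L/2$, the split scan satisfies
\[
\Pr(\mathcal{C})\ge1-n\,2^{d/2}\exp\Big(-\frac{\delta^2h}{16\sigma^2}\Big).
\]
In particular, if Assumption~\ref{ass} holds and $h=L/2$, then $\Pr(\mathcal{C})\ge1-1/\log n\to1$.
\end{theorem}

\begin{remark}
The dimension and the number of change points may diverge, the jumps may be arbitrarily unequal, and the noise may be discrete. The bound also shows that $d+2\sqrt d$ in Assumption~\ref{ass} can be lowered to $d\log2$.
\end{remark}

The next result explains why we changed both the statistic and the selection rule.

\begin{proposition}\label{prop:false}
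Let $\rho=\delta^2/4$ and $h=L/2$. There are two sequences of models with standard Gaussian errors and $\delta=\sigma=1$, each satisfying Assumption~\ref{ass} for large $n$, with the following properties.
\begin{enumerate}
\item[(a)] In the first, $m=4$, $J=1$, and $\Pr(\mathcal{C})\to0$ for the original scan. The same is true if rule \eqref{eq:sweep} is applied to $\{x:\|G(x)\|^2\ge\rho\}$.
\item[(b)] In the second, $m=1$, $J=3$, $L=n/4$, and $\limsup\Pr(\mathcal{C})<2/3$ for every estimator that reports only local maximizers of $\|G\|$.
\end{enumerate}
\end{proposition}

Both examples have the same $L$ under either range of $j$. Part (a) traces back to a misquotation. For a centered subgaussian vector $Z$ with parameter one, Theorem~1 of \citet{HKZ} gives $\Pr(\|Z\|^2>d+2\sqrt{dt}+2t)\le e^{-t}$, whereas \citet{LKS} use it with $2\sqrt d$ in place of $2\sqrt{dt}$. Part (b) refutes the deterministic lemma in their appendix. It also shows that a larger constant in Assumption~\ref{ass} would not rescue the original scan, because large jumps can mask a small neighbor. An assumption involving the largest jump does suffice.

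\begin{proposition}\label{prop:true}
Let $\rho=\delta^2/4$, $h=L/2$ and $R=\max_{\tau\in\cJ}\|\delta_\tau\|/\delta$. Suppose that the values $\|G(x)\|$ are almost surely distinct and that
\[
\delta^2L\ge32(1+R)^2\sigma^2(d+2\log n+2\log\log n).
\]
Then the original scan satisfies $\Pr(\mathcal{C})\ge1-1/\log n$.
\end{proposition}

\section{Discussion}

The signal condition of \citet{LKS} is enough for sure coverage, although their estimator does not achieve it. The squared norm $\|G\|^2$ responds to noise in every direction, which produces too many false alarms. The statistic $Q$ examines a single direction, chosen independently of $G$, and its false alarm bound is free of $d$. The dimension enters only through the factor $2^{d/2}$ at the true change points.

Rule \eqref{eq:sweep} reports early: the proof gives $\tau_j\in[\hat\tau_j,\hat\tau_j+h)$. Theorem~\ref{thm:main} therefore remains true if $\hat\tau_j$ is afterwards moved to any point of this interval, such as the maximizer of $\|G\|$ there. Like the printed theorem, our result assumes independent observations and tunes $h$ and $\rho$ using $L$ and $\delta$. It does not cover tuning by cross validation.

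\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\noindent{\bf\LARGE Appendix}

\section{Proofs for the Split Scan}\label{sec:proof}

\begin{lemma}\label{lem}
Let $h\le L/2$. If $S$ contains every change point and no flat point, then rule \eqref{eq:sweep} gives $\hat J=J$ and $\tau_j-h<\hat\tau_j\le\tau_j$ for all $j$.
\end{lemma}

\begin{proof}
Let $j\le J$, and suppose that the $j$th search starts in $[\tau_{j-1}+h,\tau_j]$. This holds for the first search, which starts at $2h$. The points of $[\tau_{j-1}+h,\tau_j-h]$ are flat and $\tau_j\in S$, so $\hat\tau_j\in(\tau_j-h,\tau_j]$. The next search then starts at $\hat\tau_j+2h\in[\tau_j+h,\tau_{j+1}]$, which continues the induction. After the $J$th search only flat points remain, and the rule stops.
\end{proof}

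\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescaling the $X_i$, together with $\delta$ and $\sigma$, changes neither $S$ nor the claimed bound. So assume $2\sigma^2=h$, which makes $\delta^2h/(16\sigma^2)=\rho/2$.

Fix $x$ and drop it from the notation. The vectors $G$ and $H$ use disjoint observations and are independent. Each is a sum of $2h$ independent terms with weights $\pm1/h$. Hence both $Z=G-EG$ and $Z=H-EH$ satisfy
\begin{equation}\label{eq:mgf}
Ee^{\ip aZ}\le e^{\|a\|^2/2}\qquad(a\in\mathbb{R}^d).
\end{equation}
Integrating in either order against an independent $g\sim N(0,I_d)$ gives
\begin{equation}\label{eq:gauss}
Ee^{\|Z\|^2/4}=Ee^{\ip gZ/\sqrt2}\le Ee^{\|g\|^2/4}=2^{d/2}.
\end{equation}
Recall that $Q/2=\ip{G}{H/2}-\|H\|^2/8$.

If $x$ is flat, then $EG=0$, and \eqref{eq:mgf} with $a=H/2$ gives $E(e^{Q/2}\mid H)\le1$, whatever the law of $H$. By Markov's inequality,
\[
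\Pr(Q\ge\rho)\le e^{-\rho/2}.
\]

If $x$ is a change point, then $EG=EH=\delta_x$, because $2h\le L$. Now \eqref{eq:mgf} with $a=-H/2$ gives
\[
E(e^{-Q/2}\mid H)\le e^{\|H\|^2/4-\ip{\delta_x}{H}/2}
=e^{\|H-\delta_x\|^2/4}\,e^{-\|\delta_x\|^2/4}.
\]
Since $\|\delta_x\|^2/4\ge\rho$, Markov's inequality and \eqref{eq:gauss} yield
\[
\Pr(Q<\rho)\le e^{\rho/2}\,Ee^{-Q/2}\le2^{d/2}e^{-\rho/2}.
\]

Summing over at most $n$ points, the hypothesis of Lemma~\ref{lem} fails with probability at most $n2^{d/2}e^{-\rho/2}$. This is the first claim. Under Assumption~\ref{ass} with $h=L/2$, we have $\rho/2=\delta^2L/(32\sigma^2)\ge d/2+\log(n\log n)$, and the second claim follows because $2<e$.
\end{proof}

\section{Proofs for the Original Scan}

Nothing in this section is needed for Theorem~\ref{thm:main}. Here $h=L/2$, and counting the terms of $G(x)$ on each side of a change point gives
\begin{equation}\label{eq:tent}
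EG(x)=\big(1-|x-\tau|/h\big)\,\delta_\tau
\qquad(\tau\in\cJ,\ |x-\tau|\le h).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
(a) Here $d=10$. Let $h=\lceil8(d+2\sqrt d+2\log n+2\log\log n)\rceil$, and place a single jump of norm one at $\tau_1=2h$. For large $n$, we have $L=2h$ and Assumption~\ref{ass} holds.

Call $x$ an alarm if $\|G(x)\|^2\ge\rho=1/4$. Every $x\ge3h$ is flat, so $h\|G(x)\|^2/2\sim\chi^2_{10}$, and $x$ is an alarm with probability
\[
p=\Pr(\chi^2_{10}\ge h/8)=e^{-h/16}\sum_{k=0}^4\frac{(h/16)^k}{k!}
\asymp\frac{(\log n)^3}{n}.
\]
The last step uses $h/16=\log n+\log\log n+O(1)$. The points $6h,8h,\ldots$ up to $n-2h$ have disjoint windows, and their number is $N\asymp n/\log n$. At least one of them is an alarm with probability $1-(1-p)^N\to1$. Also, $[3h,4h)$ contains no alarm with probability at least $1-hp\to1$.

Suppose that both events occur. A maximizer $x^*$ of $\|G\|$ over $[3h,n-h]$ is then an alarm, so $x^*\ge4h$. It is therefore a local maximizer, and the original scan reports it. As $x^*-\tau_1\ge2h$, the event $\mathcal{C}$ fails. If instead rule \eqref{eq:sweep} is applied to the alarms, $\mathcal{C}$ requires $\hat\tau_1<3h$ and no alarm from $\hat\tau_1+2h$ onward. The alarm at or beyond $6h$ rules this out.

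\medskip
(b) Let $d=1$ and $n=8h$. Let $\theta_i$ take the values $2h+1,\ 1,\ 0,\ -2h$ on four consecutive blocks of length $2h$. Then $\cJ=\{2h,4h,6h\}$, the jumps are $2h,1,2h$, and $\delta^2L=n/4$. By \eqref{eq:tent},
\[
EG(3h-1)=EG(5h+1)=2,\qquad EG(4h)=1,\qquad
0\le EG(x)\le1\ \text{ on }(3h,5h).
\]
Each $G(x)$ is Gaussian with variance $2/h$. So the event $A=\{\max_x|G(x)-EG(x)|<1/2\}$ has probability at least $1-16he^{-h/16}\to1$.

On $A$, we have $|G|<3/2$ on $(3h,5h)$, while $|G|>3/2$ at $3h-1$ and at $5h+1$. Every point of $(3h,5h)$ other than $4h$ is within distance $h$ of one of these two points, and so is not a local maximizer. As for $4h$, we have $G(4h)>0$ on $A$, and
\[
D=h\{G(4h+1)-G(4h)\}=2X_{4h+1}-X_{3h+1}-X_{5h+1}\sim N(-1,6).
\]
Thus on $A\cap\{D>0\}$ the interval $(3h,5h)$ contains no local maximizer, and $\mathcal{C}$ fails. The probability of this event tends to
\[
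\Pr(D>0)\ge\frac12-\frac1{\sqrt{12\pi}}>\frac13 ,
\]
where we bounded the density of $D$ by its maximum. Note that on $A$ every change point is above the threshold and every flat point is below it. This is the hypothesis of the deterministic lemma of \citet{LKS}, whose conclusion fails here.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:true}]
Let $\eta=\delta/\{2(1+R)\}\le\delta/4$. Applying \eqref{eq:gauss} to $Z=\sqrt{h/(2\sigma^2)}\,(G-EG)$, with Markov's inequality and a union bound, gives
\[
\Pr\Big(\max_x\|G(x)-EG(x)\|\ge\eta\Big)
\le n2^{d/2}e^{-\eta^2h/(8\sigma^2)}\le\frac1{\log n}.
\]
Work on the complementary event. No flat point is reported, so it suffices to show that each of the disjoint intervals $I=(\tau-h,\tau+h)$, $\tau\in\cJ$, contains exactly one reported point. By \eqref{eq:tent},
\begin{equation}\label{eq:near}
x\in I,\quad \|G(x)\|\ge\|G(\tau)\|
\quad\Longrightarrow\quad |x-\tau|<2\eta h/\delta\le h/2 .
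\end{equation}
This applies to every local maximizer in $I$. Two of them would be within distance $h$ of each other and would tie, so there is at most one.

Now let $x$ maximize $\|G\|$ over $I$. Then \eqref{eq:near} applies, and $\|G(x)\|>\delta-\eta>\sqrt\rho$. Take $y\notin I$ with $|y-x|\le h$. Since $h\le|y-\tau|<h+2\eta h/\delta$, the point $y$ is farther than $h-2\eta h/\delta$ from every change point. Either $y$ is flat or \eqref{eq:tent} applies, and in both cases
\[
\|G(y)\|<2R\eta+\eta=\delta-\eta<\|G(x)\|.
\]
Hence $x$ is a local maximizer and is reported.
\end{proof}

\end{document}
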